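# Minimax-Optimal Distributional Off-Policy Evaluation with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional off-policy evaluation asks for the law of a policy's return, given only transitions collected from another distribution. On large stochastic state spaces, existing guarantees with general function classes rely on distributional Bellman completeness, and the optimal dependence on the horizon is unknown. In this work, we propose an estimator called Bhattacharyya Tournament Evaluation (BTE), which needs no completeness. It requires only that a class $\mathcal F$ contains the return distributions and a class $\mathcal W$ contains the occupancy ratio. With weights bounded by $C$ and effective horizon $H$, BTE reaches $1$-Wasserstein error $\epsilon$ from $O(CH^3\log(|\mathcal F||\mathcal W|)/\epsilon^2)$ transitions. Rewards may take values in any separable Banach space, and no densities are needed. We prove that this rate is minimax optimal, as is its counterpart for every $p$-Wasserstein distance. When the weight class is replaced by a class containing the Bellman backups, we show that the optimal horizon factor is $H^4$. With neither class, no finite sample size suffices.

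## 1 Introduction

A policy often has to be assessed from logged data before it is deployed. Its expected return may be an inadequate summary. A clinician needs the chance of a very poor outcome, and an engineer may need the joint law of cost and safety. Distributional reinforcement learning (RL) addresses this by estimating the whole law of a scalar or vector return (Bellemare et al., 2017; Wiltzer et al., 2024). Accuracy is usually measured in Wasserstein distance, which controls all Lipschitz risk measures at once.

In this work, we determine the sample complexity of this task for arbitrarily large state spaces with general function approximation. We first review the most relevant results. Appendix F discusses further work and the origins of our tools.

**Off-policy evaluation:** For the expected return, a realizable value class and good coverage are not enough (Foster et al., 2022; Jia et al., 2024). There are two standard remedies. One is *completeness*: a known class contains the Bellman backups of all candidates (Antos et al., 2008; Chen and Jiang, 2019). The other is *weight realizability*: a known class contains the ratio of the target occupancy to the data distribution (Liu et al., 2018; Uehara et al., 2020).

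**Distributional RL:** For tabular problems with scalar rewards, the optimal sample complexity in $1$-Wasserstein distance scales as $H^3/\epsilon^2$, where $H=1/(1-\gamma)$ (Rowland et al., 2024; Peng et al., 2024). On large state spaces, trajectory importance sampling applies, but its variance can be exponential in $H$ (Chandak et al., 2021; Huang et al., 2022). Fitted methods avoid this cost by assuming completeness (Wu et al., 2023; Hong et al., 2025b). For distributions, this means that the class must be closed under shifting, scaling and mixing by the unknown dynamics.

The closest work is Fitted Likelihood Estimation (FLE) by Wu et al. (2023), which also treats vector rewards and general classes. Our results differ in three ways: $(i)$ we need no densities and measure misspecification in Wasserstein distance, so particle and quantile models are allowed, $(ii)$ our main estimator needs no completeness, and $(iii)$ we improve the horizon dependence and prove matching lower bounds. *As far as we know, these are the first minimax-optimal guarantees for distributional off-policy evaluation with general function classes.*

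**Distributional Off-Policy Evaluation: Challenges and Our Contributions:** Three difficulties separate this problem from its expected-value counterpart.

$(i)$ Loss estimation: The Wasserstein Bellman error is a separate optimal transport problem at every state, and each state may appear only once. *How can it be tested from single transitions?*

$(ii)$ Dual functions: To test a statistic of the total return at a given state, one must average over the rewards collected before reaching that state. The occupancy ratio does not reveal their law. *Where do the test functions come from?*

$(iii)$ Horizon: The factor $H^3$ for expected returns comes from the law of total variance for one scalar martingale. Transport potentials change at every step, so that argument does not apply directly. *Can $H^3$ be reached without paying for the reward dimension?*

Our *key technical contribution* is an inequality that holds for every single transition. For each pair of candidates we construct a dual function by maximizing a Lipschitz-constrained Bhattacharyya objective. It gives each candidate a ratio whose conditional mean is one if that candidate is correct. The logarithms of the two ratios add up to at least a term that telescopes under the target occupancy. A square-root transform of the ratios then controls its own variance, for correct and incorrect candidates alike.

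The table gives the number of transitions needed for $p$-Wasserstein error $\epsilon$ in the unnormalized return. Rewards lie in a set of unit diameter, and $\iota$ is the log-cardinality of the classes.

| Assumption besides realizability and coverage | Sample complexity | Source |
|---|---|---|
| Completeness and densities | $\widetilde O(CH^{5p}\iota/\epsilon^{2p})$ | Wu et al. (2023) |
| A class containing the backups | $\Theta(CH^{2p+2}\iota/\epsilon^{2p})$ | Theorems 2 and 3(b) |
| A class containing the weight | $\Theta(CH^{2p+1}\iota/\epsilon^{2p})$ | Theorems 1 and 3(a) |
| None | Unbounded | Theorem 3(c) |

**Notations:** For a distribution $\nu$ we write $\nu[g]=\int g\,d\nu$. The set of Borel distributions on $K$ is $\Delta(K)$, and $W_p$ is the $p$-Wasserstein distance. The set of $\beta$-Lipschitz functions $K\to\mathbb R$ is $\mathcal L_\beta$. The empirical average over the dataset is $\widehat{\mathbb E}$, and $\|u\|_{2,\mu}^2=\mathbb E_\mu[u^2]$.

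## 2 Preliminaries

We consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$ and a target policy $\pi$. The set $\mathcal X$ of state-action pairs is countable, and its size appears in no bound. Rewards lie in a closed convex subset $K$ of a separable Banach space, with $\operatorname{diam}K\le1$.

A *transition* from $x\in\mathcal X$ is a triple $o=(x,r,x')$. The reward and next state are drawn from the MDP and may be dependent. The next action is drawn from $\pi$.

Let $d_0$ be the initial distribution on $\mathcal X$. The occupancy $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t)$ satisfies, for every bounded $u$,

$$\mathbb E_{x\sim d^\pi}[u(x)-\gamma u(x')]=\mathbb E_{d_0}[u]/H. \tag{1}$$

**Return distributions:** Let $\eta^\pi(x)\in\Delta(K)$ be the law of the normalized return $(1-\gamma)\sum_t\gamma^tr_t$ given $x_0=x$. Errors for the unnormalized return are $H$ times larger.

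Put $b_r(z)=(1-\gamma)r+\gamma z$. For $f:\mathcal X\to\Delta(K)$ and a transition $o$, let $f^o$ be the law of $b_r(Z)$ with $Z\sim f(x')$. The *distributional Bellman operator* and the *Bellman error* are

$$(Tf)(x)=\mathbb E[f^o\mid x],\qquad \mathcal E_f(x)=W_1\big(f(x),(Tf)(x)\big).$$

The Markov property gives $T\eta^\pi=\eta^\pi$. We measure an estimate by

$$\mathrm{Err}_p(f)=\Big(\mathbb E_{x\sim d_0}W_p^p\big(f(x),\eta^\pi(x)\big)\Big)^{1/p}.$$

By convexity, $\mathrm{Err}_p(f)$ bounds the $W_p$ distance between the marginal laws $\mathbb E_{d_0}f(x)$ and $\mathbb E_{d_0}\eta^\pi(x)$. Since $\operatorname{diam}K\le1$, we also have

$$\mathrm{Err}_p(f)\le \mathrm{Err}_1(f)^{1/p}. \tag{2}$$

## 3 Distributional Off-Policy Evaluation

The learner receives $N$ independent transitions $o_i$ with $x_i\sim\mu$, where $\mu$ is unknown. It draws the next actions from $\pi$ itself. It is also given a finite class $\mathcal F$ of maps $\mathcal X\to\Delta(K)$. Remark 2 covers infinite classes.

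Our main result uses a finite class $\mathcal W$ of functions $\mathcal X\to[0,C]$ and two assumptions.

**Assumption 1 (Approximate weight realizability).** Some $w^\circ$ in the convex hull of $\mathcal W$ satisfies $\sum_x|w^\circ(x)\mu(x)-d^\pi(x)|\le\epsilon_{\mathrm w}$.

This is the same weight that is used to estimate expected returns. For on-policy data, $\mu=d^\pi$, the assumption holds with $\mathcal W=\{1\}$ and $\epsilon_{\mathrm w}=0$.

**Assumption 2 (Approximate return realizability).** Some $f^\circ\in\mathcal F$ satisfies $\max_{w\in\mathcal W}\mathbb E_\mu[w\,\mathcal E_{f^\circ}]\le\epsilon_{\mathrm r}$.

If $\eta^\pi\in\mathcal F$, then $\epsilon_{\mathrm r}=0$. Nothing is required of the other members of $\mathcal F$.

Our second result replaces both assumptions by the following one.

**Assumption 3 (Concentrability and approximate completeness).** We have $d^\pi\ll\mu$, $\|d^\pi/\mu\|_{2,\mu}^2\le C$ and $\min_{f\in\mathcal F}\|\mathcal E_f\|_{2,\mu}\le\epsilon_{\mathrm c}$. The learner has a finite class $\mathcal F^+$ such that

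$$\max_{f\in\mathcal F}\min_{f^+\in\mathcal F^+}\|W_1(f^+,Tf)\|_{2,\mu}\le\epsilon_{\mathrm c}.$$

This includes the setting of FLE, where $d^\pi\le C\mu$ and $T\mathcal F\subseteq\mathcal F$. Indeed, $T$ is a contraction in $\sup_xW_1$, so a finite class closed under $T$ contains $\eta^\pi$. We can then take $\mathcal F^+=\mathcal F$ and $\epsilon_{\mathrm c}=0$.

## 4 Bhattacharyya Tournament Evaluation: Algorithm and Main Results

We first replace the Wasserstein distance by a dual objective suited to testing. We then turn its maximizers into statistics of single transitions and combine them into an estimator.

### 4.1 A Dual Surrogate for the Wasserstein Distance

For $\beta\in(0,1]$ and $\nu,\nu'\in\Delta(K)$, define

$$B_\beta(\nu,\nu')=\max_{g\in\mathcal L_\beta}\Big\{-\log\nu[e^{g}]-\log\nu'[e^{-g}]\Big\}. \tag{3}$$

Without the Lipschitz constraint, the supremum is twice the Bhattacharyya distance. The constraint makes it stable under small displacements of mass.

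**Proposition 1.** The maximum in (3) is attained. Moreover:

$(i)$ $\max\{0,\ \beta W_1(\nu,\nu')-\beta^2/4\}\le B_\beta(\nu,\nu')\le\beta W_1(\nu,\nu')$.

$(ii)$ For all $f,f':\mathcal X\to\Delta(K)$ and every transition $o$,

$$B_\beta(f^o,f'^o)\le\gamma B_\beta\big(f(x'),f'(x')\big)+\frac{\beta^2}{4H}.$$

The loss in $(ii)$ is of order $\beta^2/H$ per step. Over $H$ steps it is therefore no larger than the one-time loss in $(i)$.

### 4.2 Testing the Bellman Equation using Single Transitions

For $f,f'\in\mathcal F$ and $x\in\mathcal X$, let $g_{f,f'}(x)$ be a maximizer in (3) for the pair $(f(x),f'(x))$. By symmetry we may choose $g_{f',f}=-g_{f,f'}$ and $g_{f,f}=0$. These dual functions depend on neither the MDP nor the data. With $g=g_{f,f'}(x)$, define

$$R_{f,f'}(o)=\frac{f^o[e^{g}]}{f(x)[e^{g}]},\qquad \psi_{f,f'}(o)=\sqrt{R_{f,f'}(o)}-1. \tag{4}$$

**Lemma 1.** For all $f,f'\in\mathcal F$ we have $|\psi_{f,f'}|<1$ and the following.

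$(i)$ $\mathbb E\big[\psi_{f,f'}+\tfrac12\psi_{f,f'}^2\,\big|\,x\big]\le\tfrac32\beta\,\mathcal E_f(x)$.

$(ii)$ Let $S=\psi_{f,f'}+\psi_{f',f}$ and $B(x)=B_\beta(f(x),f'(x))$. Then for every transition $o$,

$$S(o)-\tfrac18S(o)^2\ \ge\ \tfrac12\Big(B(x)-\gamma B(x')-\frac{\beta^2}{4H}\Big).$$

Part $(i)$ says that a correct candidate has a small statistic against every opponent. Part $(ii)$, averaged using (1), says that two distant candidates cannot both have small statistics. In each case the quadratic term has the sign needed to absorb the sampling error.

### 4.3 Bhattacharyya Tournament Evaluation

> **Algorithm 1: Bhattacharyya Tournament Evaluation (BTE)**
>
> 1. **Input:** Transitions $o_1,\dots,o_N$, classes $\mathcal F$ and $\mathcal W$, confidence level $\delta$.
> 2. **Initialize:** $\iota=\log(2|\mathcal F||\mathcal W|/\delta)$ and $\beta=\min\{1,\,7\sqrt{HC\iota/N}\}$.
> 3. **Dual functions:** Compute $g_{f,f'}(x_i)$ from (3) for all $f,f'$ and $i$.
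> 4. **Scores:** Compute $\widehat L(f)=\max_{f'\in\mathcal F,\,w\in\mathcal W}\widehat{\mathbb E}\big[w(x)\,\psi_{f,f'}(o)\big]$.
> 5. **Output:** $\widehat f\in\arg\min_{f\in\mathcal F}\widehat L(f)$.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\mathrm{Err}_1(\widehat f)\ \le\ 7\sqrt{\frac{HC\log(2|\mathcal F||\mathcal W|/\delta)}{N}}+7H\epsilon_{\mathrm r}+2H\epsilon_{\mathrm w}.$$

*Remark 1.* Suppose $\epsilon_{\mathrm r}=\epsilon_{\mathrm w}=0$. By (2), $N\ge49\,CH^{2p+1}\iota/\epsilon^{2p}$ transitions give unnormalized $W_p$ error at most $\epsilon$. For $p=1$, the horizon exponent equals that of the tabular scalar problem.

*Remark 2.* For infinite realizable classes, run BTE on $\zeta$-nets of $\mathcal F$ in $\sup_xW_1$ and of $\mathcal W$ in the supremum norm. Then $\epsilon_{\mathrm r}\le2C\zeta$ and $\epsilon_{\mathrm w}\le\zeta$. For classes that are Lipschitz in $D$ bounded parameters, the error is $\widetilde O(\sqrt{HCD/N})$.

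*Remark 3.* If $f(x)$ and $f'(x)$ have $m$ atoms each, (3) is a convex program with $2m$ variables and $O(m^2)$ linear constraints. Any $\beta$-Lipschitz extension of its solution can be used in (4).

The scores also give confidence sets, and hence a guarantee for risk-sensitive control. Let $\Pi$ be a finite policy class, and suppose the initial state distribution is known. Let $J:\Delta(K)\to\mathbb R$ be $1$-Lipschitz in $W_1$, and put $J_\pi(f)=J(\mathbb E_{d_0}f(x))$, where the initial action follows $\pi$. Compute the scores $\widehat L_\pi$ for each $\pi$ with $\iota=\log(2|\mathcal F||\mathcal W||\Pi|/\delta)$, and select

$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \min\big\{J_\pi(f):\ f\in\mathcal F,\ \widehat L_\pi(f)\le2C\iota/N\big\}.$$

**Corollary 1.** Suppose $\eta^\pi\in\mathcal F$ for all $\pi\in\Pi$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfying Assumption 1 with $\epsilon_{\mathrm w}=0$ has

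$$J_\pi(\eta^\pi)-J_{\widehat\pi}(\eta^{\widehat\pi})\le7\sqrt{HC\iota/N}.$$

In episodic problems, BTE also controls total variation. Let episodes last $H$ steps, with the time index included in the state and $d^\pi=\frac1H\sum_{t<H}\mathrm{Law}(x_t)$. Let returns be undiscounted, so that $b_r(z)=r+z$, and let every $f$ equal the point mass at $0$ after the last step. In (3), replace $\mathcal L_\beta$ by the measurable functions with $\sup g-\inf g\le1$.

**Corollary 2.** In this setting, suppose $\eta^\pi\in\mathcal F$ and $\epsilon_{\mathrm w}=0$. With probability at least $1-\delta$,

$$\mathbb E_{d_0}\mathrm{TV}\big(\widehat f(x),\eta^\pi(x)\big)^2\le48\,HC\iota/N.$$

### 4.4 Evaluation without a Weight Class

For $f\in\mathcal F$ and $f^+\in\mathcal F^+$, let $D(x)=W_1(f(x),f^+(x))$. Choose $\varphi_x\in\mathcal L_1$ with $f^+(x)[\varphi_x]-f(x)[\varphi_x]=D(x)$. Define

$$Y_{f,f^+}(o)=D(x)\big(f^o[\varphi_x]-f(x)[\varphi_x]\big)-\tfrac12D(x)^2,\qquad \widetilde f\in\arg\min_{f\in\mathcal F}\max_{f^+\in\mathcal F^+}\widehat{\mathbb E}[Y_{f,f^+}].$$

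**Theorem 2.** Under Assumption 3, with probability at least $1-\delta$,

$$\mathrm{Err}_1(\widetilde f)\le 12H\sqrt{\frac{C\log\big((|\mathcal F|+|\mathcal F^+|)/\delta\big)}{N}}+6H\sqrt C\,\epsilon_{\mathrm c}.$$

*Remark 4.* In the setting of FLE, this lowers the horizon factor in the sample complexity from $H^{5p}$ to $H^{2p+2}$ and removes the need for densities.

### 4.5 Lower Bounds

**Theorem 3.** Let $\gamma\in[1/2,1)$, $C\ge7$ and $k,N\in\mathbb N$. In each case below there is a family of finite single-action MDPs with rewards in $\{0,1\}$. They share $d_0$, $\mu$ and a class $\mathcal F$ of size $2^k$, and each satisfies $\eta^\pi\in\mathcal F$ and $d^\pi\le C\mu$. For every $p\ge1$ and every estimator $\widehat f$, proper or not, some member of the family has

$$\Pr\big(\mathrm{Err}_p(\widehat f)\ge\rho^{1/p}/5120\big)\ge1/9 .$$

(a) $\rho=\min\{1,\sqrt{HCk/N}\}$, and Assumption 1 holds with $\epsilon_{\mathrm w}=0$ for a common $\mathcal W$ of size at most $2^k$.

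(b) $\rho=\min\{1,H\sqrt{Ck/N}\}$, and Assumption 3 holds with $\epsilon_{\mathrm c}=0$ for a common $\mathcal F^+$ of size at most $4^k$.

(c) $\rho=1$.

*Remark 5.* At constant confidence and without misspecification, Theorems 1 and 2 together with (2) are thus optimal up to universal constants. This holds jointly in $H$, $C$, $N$, $p$ and the log-cardinality. For $k=1$ there is one initial state, so the bounds also apply to the marginal return law.

### 4.6 Proof Sketch

We outline the proof of Theorem 1 when $\epsilon_{\mathrm r}=\epsilon_{\mathrm w}=0$. Appendix C has the details.

*Step 1:* Lemma 1$(i)$ and a Chernoff bound give $\widehat L(f^\circ)=O(C\iota/N)$. The minimizer $\widehat f$ inherits this bound.

*Step 2:* Lemma 1$(ii)$, identity (1) and a second Chernoff bound give

$$\widehat L(f)+\widehat L(f^\circ)\ge\frac{\mathbb E_{d_0}B_\beta(f,f^\circ)-\beta^2/4}{2H}-O(C\iota/N).$$

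*Step 3:* Proposition 1$(i)$ turns these into $\mathrm{Err}_1(\widehat f)=O(\beta+HC\iota/(\beta N))$. Our choice of $\beta$ balances the two terms.

## 5 Conclusion

We determined the minimax rate of distributional off-policy evaluation under weight realizability and under completeness. The rates hold in every $p$-Wasserstein distance and do not depend on the reward dimension. The two sample complexities differ by a factor of $H$.

Several questions remain. BTE compares all pairs of candidates, so it is not computationally efficient for exponentially large classes. Theorem 3(b) uses a separate backup class and does not settle the special case $\mathcal F^+=\mathcal F$. Our lower bounds use data distributions that are not generated by a behavior policy. Finally, we have not shown that the factors multiplying the approximation errors are optimal.

# Appendix

## A Useful Technical Results

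**Lemma 2 (Kantorovich–Rubinstein duality; Villani, 2009, Chapter 5).** For $\nu,\nu'\in\Delta(K)$,

$$W_1(\nu,\nu')=\max_{\varphi\in\mathcal L_1}\{\nu'[\varphi]-\nu[\varphi]\}.$$

**Lemma 3 (Hoeffding's lemma).** Let $g$ take values in an interval of length $\beta$. Then $t\mapsto\log\nu[e^{tg}]$ has second derivative at most $\beta^2/4$. In particular, $\log\nu[e^g]\le\nu[g]+\beta^2/8$.

Lemma 3 applies to every $g\in\mathcal L_\beta$, because $\operatorname{diam}K\le1$.

**Lemma 4 (Chernoff bound).** Let $Y_1,\dots,Y_N$ be independent copies of a bounded variable $Y$, and let $\lambda>0$ satisfy $\lambda Y\le1$. With probability at least $1-e^{-\iota}$,

$$\widehat{\mathbb E}[Y]\le\mathbb E[Y+\lambda Y^2]+\frac{\iota}{\lambda N}.$$

*Proof.* Since $e^t\le1+t+t^2$ for $t\le1$, we have $\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb E[Y+\lambda Y^2])$. Apply Markov's inequality to $\exp(\lambda\sum_iY_i)$. ∎

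**Lemma 5 (Error propagation).** Every $f$ satisfies $\mathrm{Err}_1(f)\le H\,\mathbb E_{d^\pi}[\mathcal E_f]$.

*Proof.* Let $u(x)=W_1(f(x),\eta^\pi(x))$. If $\varphi\in\mathcal L_1$, then $\varphi\circ b_r\in\mathcal L_\gamma$. Lemma 2 therefore gives $W_1((Tf)(x),(T\eta^\pi)(x))\le\gamma\,\mathbb E[u(x')\mid x]$. By the triangle inequality, $u(x)-\gamma\,\mathbb E[u(x')\mid x]\le\mathcal E_f(x)$. Average over $d^\pi$ and use (1). ∎

## B Proof of Proposition 1

The objective in (3) is unchanged when a constant is added to $g$. We may thus require $g(z_0)=0$ at a fixed $z_0\in K$, so that $|g|\le\beta$. By a diagonal argument, a maximizing sequence has a subsequence that converges on a countable dense subset of $K$. The Lipschitz bound makes it converge everywhere to a member of $\mathcal L_\beta$. By bounded convergence, the limit is a maximizer.

$(i)$ Taking $g=0$ gives $B_\beta\ge0$. By Jensen's inequality and Lemma 3, the objective at $g$ lies between $\nu'[g]-\nu[g]-\beta^2/4$ and $\nu'[g]-\nu[g]$. Maximize over $g$ and apply Lemma 2.

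$(ii)$ Fix $g\in\mathcal L_\beta$. Then $\tilde g=(g\circ b_r)/\gamma$ also lies in $\mathcal L_\beta$. Put

$$\Lambda(t)=\log f(x')[e^{t\tilde g}]+\log f'(x')[e^{-t\tilde g}].$$

The objective for $(f^o,f'^o)$ at $g$ equals $-\Lambda(\gamma)$. Also, $-\Lambda(1)\le B_\beta(f(x'),f'(x'))$.

By Lemma 3, $\Lambda(t)-\beta^2t^2/4$ is concave, and it vanishes at $t=0$. Hence $\Lambda(\gamma)-\beta^2\gamma^2/4\ge\gamma(\Lambda(1)-\beta^2/4)$. Rearranging,

$$-\Lambda(\gamma)\le-\gamma\Lambda(1)+\frac{\gamma(1-\gamma)\beta^2}{4}\le\gamma B_\beta\big(f(x'),f'(x')\big)+\frac{\beta^2}{4H}.$$

Maximizing over $g$ completes the proof. ∎

## C Proof of Theorem 1

We begin with the two properties of the statistic.

*Proof of Lemma 1.* The ratio $R=R_{f,f'}$ is unchanged when a constant is added to $g=g_{f,f'}(x)$. We may therefore assume $0\le g\le\beta\le1$. Then $R\in[1/e,e]$, so $|\psi_{f,f'}|<1$.

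$(i)$ By (4), $\psi_{f,f'}+\frac12\psi_{f,f'}^2=\frac12(R-1)$. The function $e^g$ is $3\beta$-Lipschitz and at least $1$. Lemma 2 gives

$$\mathbb E[R-1\mid x]=\frac{(Tf)(x)[e^g]-f(x)[e^g]}{f(x)[e^g]}\le3\beta\,\mathcal E_f(x).$$

$(ii)$ We have

$$\begin{aligned}
\log R_{f,f'}+\log R_{f',f}&\overset{(a)}{=}B(x)+\log f^o[e^g]+\log f'^o[e^{-g}]\\
&\overset{(b)}{\ge}B(x)-B_\beta(f^o,f'^o)\\
&\overset{(c)}{\ge}B(x)-\gamma B(x')-\frac{\beta^2}{4H}.
\end{aligned}$$

Here $(a)$ holds because $g$ attains $B(x)$ and $g_{f',f}=-g_{f,f'}$. Step $(b)$ follows from (3), and $(c)$ from Proposition 1$(ii)$.

Next, $\log(1+t)\le t-t^2/4$ on $(-1,1]$. Indeed, the right side minus the left vanishes at $0$ and has derivative $t(1-t)/(2+2t)$. Using $S^2\le2(\psi_{f,f'}^2+\psi_{f',f}^2)$, we obtain

$$S-\tfrac18S^2\ge\big(\psi_{f,f'}-\tfrac14\psi_{f,f'}^2\big)+\big(\psi_{f',f}-\tfrac14\psi_{f',f}^2\big)\ge\tfrac12\big(\log R_{f,f'}+\log R_{f',f}\big).$$

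Combining the last two displays proves the claim. ∎

We now transfer these properties to the empirical scores.

**Lemma 6.** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\widehat L(f^\circ)\le\tfrac32\beta\epsilon_{\mathrm r}+\frac{2C\iota}{N}, \tag{5}$$

and every $f\in\mathcal F$ satisfies

$$\mathbb E_{d_0}W_1(f,f^\circ)\le\frac\beta2+H\epsilon_{\mathrm w}+\frac{2H}{\beta}\Big(\widehat L(f)+\widehat L(f^\circ)+\frac{8C\iota}{N}\Big). \tag{6}$$

*Proof.* Fix $f'\in\mathcal F$ and $w\in\mathcal W$, and write $\psi=\psi_{f^\circ,f'}$. Apply Lemma 4 to $Y=w\psi$ with $\lambda=1/(2C)$. Since $w^2\le Cw$, Lemma 1$(i)$ and Assumption 2 give

$$\widehat{\mathbb E}[w\psi]\le\mathbb E_\mu\big[w\,(\psi+\tfrac12\psi^2)\big]+\frac{2C\iota}N\le\tfrac32\beta\epsilon_{\mathrm r}+\frac{2C\iota}N.$$

These $|\mathcal F||\mathcal W|$ events together imply (5).

Now fix $f\in\mathcal F$, and take $S$ and $B$ as in Lemma 1$(ii)$ for the pair $(f,f^\circ)$. Write $\Gamma=B(x)-\gamma B(x')-\beta^2/(4H)$. Then

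$$\widehat L(f)+\widehat L(f^\circ)\overset{(a)}{\ge}\widehat{\mathbb E}[w^\circ S]\overset{(b)}{\ge}\mathbb E_\mu\big[w^\circ(S-\tfrac18S^2)\big]-\frac{8C\iota}N\overset{(c)}{\ge}\tfrac12\mathbb E_\mu[w^\circ\Gamma]-\frac{8C\iota}N. \tag{7}$$

Step $(a)$ holds because the statistics are linear in the weight and $w^\circ$ lies in the convex hull of $\mathcal W$. Step $(b)$ is Lemma 4 with $Y=-w^\circ S$ and $\lambda=1/(8C)$. Step $(c)$ is Lemma 1$(ii)$.

Since $0\le B\le\beta$, we have $|\Gamma|\le\beta$. Assumption 1, identity (1) and Proposition 1$(i)$ now give

$$\mathbb E_\mu[w^\circ\Gamma]\ge\mathbb E_{d^\pi}[\Gamma]-\beta\epsilon_{\mathrm w}=\frac{\mathbb E_{d_0}B-\beta^2/4}{H}-\beta\epsilon_{\mathrm w}\ge\frac{\beta\,\mathbb E_{d_0}W_1(f,f^\circ)-\beta^2/2}{H}-\beta\epsilon_{\mathrm w}.$$

Substituting into (7) yields (6). We used at most $2|\mathcal F||\mathcal W|$ events, each failing with probability at most $e^{-\iota}$. ∎

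***Proof of Theorem 1.*** If $7\sqrt{HC\iota/N}>1$, the claim follows from $\mathrm{Err}_1\le1$. Otherwise $HC\iota/N=\beta^2/49$. On the event of Lemma 6, use $\widehat L(\widehat f)\le\widehat L(f^\circ)$ and substitute (5) into (6):

$$\mathbb E_{d_0}W_1(\widehat f,f^\circ)\le\frac\beta2+\frac{24HC\iota}{\beta N}+6H\epsilon_{\mathrm r}+H\epsilon_{\mathrm w}\le\beta+6H\epsilon_{\mathrm r}+H\epsilon_{\mathrm w}.$$

Lemma 5 and $\mathcal E_{f^\circ}\le1$ give

$$\mathrm{Err}_1(f^\circ)\le H\big(\mathbb E_\mu[w^\circ\mathcal E_{f^\circ}]+\epsilon_{\mathrm w}\big)\le H(\epsilon_{\mathrm r}+\epsilon_{\mathrm w}).$$

The triangle inequality completes the proof. ∎

*Proof of Corollary 1.* As before, we may assume $\beta=7\sqrt{HC\iota/N}\le1$. Apply Lemma 6 to every $\pi\in\Pi$ with $f^\circ=\eta^\pi$, and take a union bound. The proof of (5) does not use Assumption 1, so each $\eta^\pi$ belongs to its own confidence set.

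If $\epsilon_{\mathrm w}=0$ for $\pi$, then (6) gives $\mathrm{Err}_1(f)\le\beta$ for every $f$ in the confidence set of $\pi$. The pessimistic value of $\pi$ is then at least $J_\pi(\eta^\pi)-\beta$. The pessimistic value of $\widehat\pi$ is at least as large, and it is at most $J_{\widehat\pi}(\eta^{\widehat\pi})$. ∎

*Proof of Corollary 2.* Write $B$ for (3) over the new function class. After adding a constant, we may take $0\le g\le1$. The objective is concave and continuous on this weakly compact convex subset of $L^2(\nu+\nu')$, so a maximizer exists. We choose a version with values in $[0,1]$ everywhere.

The class is invariant under translations of the argument, so $B(f^o,f'^o)\le B(f(x'),f'(x'))$. Lemma 1$(ii)$ therefore holds with right side $\Gamma/2$, where $\Gamma=B(x)-B(x')$. For $f=\eta^\pi$ we have $\mathbb E[R_{f,f'}\mid x]=1$. Hence (5) and (7) hold with $f^\circ=\eta^\pi$ and $\epsilon_{\mathrm r}=0$.

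Since $B=0$ after the last step, $\mathbb E_{d^\pi}\Gamma=\mathbb E_{d_0}B/H$. We conclude that $\mathbb E_{d_0}B(\widehat f,\eta^\pi)\le24HC\iota/N$.

Finally, let $s=d(\nu-\nu')/d(\nu+\nu')\in[-1,1]$ and take $g=-s/2$. Using $-\log y\ge1-y$, then $e^t\le1+t+t^2$, then Cauchy–Schwarz,

$$B(\nu,\nu')\ge(\nu'-\nu)[g]-(\nu+\nu')[g^2]=\tfrac14(\nu+\nu')[s^2]\ge\tfrac12\mathrm{TV}(\nu,\nu')^2 .$$

This proves the claim. ∎

## D Proof of Theorem 2

Let $\iota=\log((|\mathcal F|+|\mathcal F^+|)/\delta)$ and $\widetilde L(f)=\max_{f^+}\widehat{\mathbb E}[Y_{f,f^+}]$. For a pair $(f,f^+)$, put $\xi=f^o[\varphi_x]-f(x)[\varphi_x]$ and $A(x)=W_1(f^+(x),(Tf)(x))$. Lemma 2 gives

$$D(x)-A(x)\le\mathbb E[\xi\mid x]\le\mathcal E_f(x).$$

Also, $|\xi|\le1$ and $D\le1$. Thus $Y=D\xi-D^2/2$ satisfies $|Y|\le\frac32D$, and $Y^2/9\le D^2/4$.

Let $f^\circ$ minimize $\|\mathcal E_f\|_{2,\mu}$ over $\mathcal F$. For each $f^+\in\mathcal F^+$, Lemma 4 with $\lambda=1/9$ gives

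$$\widehat{\mathbb E}[Y_{f^\circ,f^+}]\le\mathbb E_\mu\big[D\,\mathcal E_{f^\circ}-\tfrac14D^2\big]+\frac{9\iota}N\le\epsilon_{\mathrm c}^2+\frac{9\iota}N.$$

For each $f\in\mathcal F$, fix $f^+$ with $\|A\|_{2,\mu}\le\epsilon_{\mathrm c}$. Apply Lemma 4 to $-Y_{f,f^+}$ and use $DA\le D^2/8+2A^2$:

$$\widetilde L(f)\ge\mathbb E_\mu\big[\tfrac14D^2-DA\big]-\frac{9\iota}N\ge\tfrac18\|D\|_{2,\mu}^2-2\epsilon_{\mathrm c}^2-\frac{9\iota}N.$$

All these events hold together with probability at least $1-\delta$. Since $\widetilde L(\widetilde f)\le\widetilde L(f^\circ)$, the function $D$ attached to $\widetilde f$ satisfies $\|D\|_{2,\mu}^2\le24\epsilon_{\mathrm c}^2+144\iota/N$. Therefore

$$\|\mathcal E_{\widetilde f}\|_{2,\mu}\le\|D\|_{2,\mu}+\|A\|_{2,\mu}\le6\epsilon_{\mathrm c}+12\sqrt{\iota/N}.$$

Lemma 5 and Cauchy–Schwarz give $\mathrm{Err}_1(\widetilde f)\le H\sqrt C\,\|\mathcal E_{\widetilde f}\|_{2,\mu}$, which completes the proof. ∎

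## E Proof of Theorem 3

Set $L=\lfloor H\rfloor\ge2$, $\alpha=1/L\le2/H$, $\theta=\rho/16$ and $M=10N^2$. An instance is indexed by signs $\sigma\in\{\pm1\}^k$ and a set $I\subseteq\{1,\dots,2M\}$ of labels. In case (a), $I$ contains all labels. In cases (b) and (c), $I$ is any set of size $M$.

**Construction.** The MDP consists of $k$ disjoint blocks and an isolated absorbing state. The distribution $d_0$ is uniform over the start states of the blocks. We describe block $j$, writing $s=\sigma_j$. Its states are:

- a start state, in layer $0$;
- *decided* states $z_t^+$ and $z_t^-$, in layers $t=1,\dots,L+1$;
- *live* states $(t,i)$ with labels $i\le2M$, in layers $t=1,\dots,L$;
- in cases (b) and (c), *auxiliary* states $y_t$, in layers $t=2,\dots,L$.

The states $z^\pm_{L+1}$ are absorbing. The reward is $1$ at $z^+_{L+1}$ and $0$ elsewhere. For $t\le L$, the state $z_t^\pm$ moves to $z_{t+1}^\pm$. The start state moves to $(1,i)$, with $i$ uniform on $I$. Each live state in layer $L$ moves to $z^\pm_{L+1}$ with equal probabilities.

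Let $t<L$ and $i\in I$. The state $(t,i)$ moves to $z^\pm_{t+1}$ with probability $\alpha(1\pm s\theta)/2$, and otherwise to $(t+1,i)$. Call the probability of reaching $z_{L+1}^+$ the *success probability*. For $i\in I$ and $t\le L$ it equals

$$a_t^s=\tfrac12+\tfrac{s\theta}2\big(1-(1-\alpha)^{L-t}\big).$$

The states $(t,i)$ with $t<L$ and $i\notin I$ are *decoys*. They are unreachable from the start and behave as follows.

- In case (b), a decoy moves to $z_{t+1}^\pm$ with probability $\alpha(1\pm s\theta)/2+(1-\alpha)/4$, and otherwise to $y_{t+1}$. We set $c_t^s=2a_t^s-\frac12$.
- In case (c), a decoy moves to $z_{t+1}^\pm$ with probability $\alpha(1\mp s\theta)/2$, and otherwise to $y_{t+1}$. We set $c_t^s=a_t^s+\alpha s\theta/(1-\alpha)$.

The state $y_t$ moves to $z_{t+1}^+$ with probability $c_t^s$, and otherwise to $z_{t+1}^-$. Since $\theta\le1/16$, we have $c_t^s\in[0,1]$.

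**Coverage.** We specify $\mu$ on each block in units of $1/(Ck)$:

- mass $1/H$ on the start state and on each $z_t^\pm$ with $t\le L$;
- mass $2/H$ spread uniformly over the live states of each layer;
- mass $1$ on each of $z^\pm_{L+1}$.

The total over all blocks is at most $6.5/C\le1$, and the remainder goes to the isolated state. Auxiliary states have no mass. Note that $\mu$ depends on neither $\sigma$ nor $I$.

Under $d^\pi$, a block has mass $1/k$, and each of its layers $t\le L$ has mass at most $1/(Hk)$. The live mass in a layer is uniform over $I$. Hence $d^\pi\le C\mu$.

**Realizability.** The return from a state in layer $t$ with success probability $a$ has law $\gamma^{L+1-t}\,\mathrm{Bernoulli}(a)$. In both (b) and (c), the choice of $c_{t+1}^s$ gives a decoy the success probability

$$\alpha(1+s\theta)/2+(1-\alpha)a^s_{t+1}=a_t^s.$$

So $\eta^\pi=:f_\sigma$ does not depend on $I$, and we take $\mathcal F=\{f_\sigma\}$.

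In case (a), the ratio $d^\pi/\mu$ depends only on $\sigma$. These ratios form $\mathcal W$.

In case (b), apply the Bellman operator of instance $(\sigma,I)$ to $f_{\sigma'}$, and write $s'=\sigma_j'$. We have $\frac14+\frac12c^{s'}_{t+1}=a^{s'}_{t+1}$. So at every live state in layer $t<L$, decoy or not, the backup is the scaled Bernoulli law with parameter

$$\alpha(1+s\theta)/2+(1-\alpha)a^{s'}_{t+1}.$$

At the start state the parameter is $a_1^{s'}$. No other transition depends on $I$. The backup thus depends only on $(\sigma,\sigma')$, and these at most $4^k$ backups form $\mathcal F^+$.

**Removing the labels.** Draw $\sigma$ uniformly. In cases (b) and (c), also draw $I$ uniformly. Each transition contains at most one label. Call the transition with its label erased its *record*.

We can generate the data with a fixed $I$ and then apply a uniformly random permutation to the labels. This is also valid in case (a), where the MDP is invariant under such permutations. Two transitions share a label with probability at most $1/M$. So all labels are distinct except with probability $N^2/(2M)=1/20$.

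Given any unpermuted dataset with distinct labels, the permuted labels form a uniformly random tuple of distinct labels. Any estimator can therefore be simulated from the records alone, with the two outputs differing with probability at most $1/20$.

**Information in the records.** Flipping $\sigma_j$ affects only records that start at live states of block $j$. These states have total $\mu$-mass at most $2/(Ck)$. For such a record in a layer $t<L$, the probabilities of moving to $z^\pm_{t+1}$ have the form $m\pm sv$. The other outcomes have probabilities that do not depend on $s$. The conditional Kullback–Leibler divergence is

$$2v\log\frac{m+v}{m-v}\le\frac{4v^2}{m-v}.$$

The divergence between the laws of all $N$ records is bounded as follows.

- In case (a), $v=\alpha\theta/2$ and $m-v\ge\alpha/4$. The divergence is at most $16N\theta^2/(HCk)\le1/2$.
- In case (b), $v=\alpha\theta/2$ and $m-v\ge(1-\alpha)/8\ge1/16$. The divergence is at most $128N\theta^2/(H^2Ck)\le1/2$.
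- In case (c), the opposite biases cancel, so $v=0$ and the divergence is zero.

By Pinsker's inequality, the total variation distance is at most $1/2$ in each case. Any guess of $\sigma_j$ from the records is therefore wrong with probability at least $1/4$. Any guess from the full data is wrong with probability at least $1/4-1/20=1/5$.

**From testing to estimation.** We have $\gamma^{L+1}\ge1/8$. Also, $a_1^+-a_1^-\ge\theta/2$, because $(1-1/L)^{L-1}\le1/2$. The two possible return laws at a start state are thus at $W_p$ distance at least $\frac18(\theta/2)^{1/p}$.

Given $\widehat f$, guess each $\sigma_j$ by choosing the nearer of the two laws. A wrong guess implies a $W_p$ error of at least $\frac1{16}(\theta/2)^{1/p}$ at that start state. The fraction of wrong guesses has mean at least $1/5$. It is therefore at least $1/10$ with probability at least $1/9$. On this event,

$$\mathrm{Err}_p(\widehat f)\ge\frac1{16}\Big(\frac{\theta}{20}\Big)^{1/p}\ge\frac{\rho^{1/p}}{5120}.$$

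The probability bound holds on average over $(\sigma,I)$, so it holds for some instance. ∎

## F Related Works

**Distributional evaluation:** Bellemare et al. (2017) observed that the Wasserstein loss on sampled transitions is biased. Freirich et al. (2019) trained adversarial critics for the multivariate Bellman equation. Hong et al. (2025a) minimize an energy-distance Bellman residual without completeness, estimating the Bellman operator on a finite state-action space in the stochastic case. Recent work studies quantile parametrizations (Kuang et al., 2026; Cheng and Zhang, 2026) and kernel embeddings of vector returns (Mohammadi et al., 2026).

**Dual functions:** Replacing a dual variable at each state by one function, chosen by optimizing an empirical objective, is used by Dai et al. (2018) for squared Bellman errors and by Panaganti et al. (2022) for robust Bellman operators. Both assume a sufficiently rich class of dual functions. We use the same device, but construct the dual functions from pairs of candidates. The estimator in Section 4.4 is a Wasserstein analogue of the minimax estimators of Antos et al. (2008) and Dai et al. (2018). Testing residuals against a weight class follows Uehara et al. (2020), and the pessimistic rule in Corollary 1 follows Xie et al. (2021).

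**Estimation by testing:** Pairwise selection goes back to Birgé (1983) and Yatracos (1985), and Xie and Jiang (2021) applied it to value functions. Square-root transforms of likelihood ratios underlie the ρ-estimators of Baraud et al. (2017). The objective in (3) is the detector criterion of Goldenshluger et al. (2015), and Birrell et al. (2022) study divergences with Lipschitz-constrained dual variables. What we add is the behavior of (3) under a Bellman backup and the resulting inequality for single transitions, Lemma 1$(ii)$.

**Lower bounds:** Hiding a random subset of states is the technique of Foster et al. (2022), and Theorem 3(c) is a distributional analogue of their barrier. In Theorem 3(b), the hidden states raise the variance of the data while leaving every backup of $\mathcal F$ unchanged. The final reduction is Assouad's method.
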